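# Finite-Horizon Planning in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain a fully polynomial approximation scheme for undiscounted Markov decision processes with nonnegative rewards or costs and a horizon written in binary. It needs no mixing or contraction assumption, although exact planning is EXPTIME-complete. For signed and terminal rewards, additive approximation takes time polynomial in a quantitative measure of periodicity, and is NP-hard when this measure is unrestricted. The analysis rests on new bounds for how fast the optimal value can change with the horizon.

## 1 Introduction

Finite-horizon Markov decision processes (MDPs) are the standard model of episodic reinforcement learning. Computing a good policy in a known MDP is among the oldest problems of the field, and is a subroutine of most model-based learning algorithms.

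An MDP with $S$ states is specified by transition probabilities $P$, rewards $r$ and a terminal reward $f$. Its optimal values obey the recursion

$$V_0=f,\qquad V_{n+1}(s)=(\mathcal TV_n)(s):=\max_a\Big\{r(s,a)+\sum_{s'}P(s'\mid s,a)V_n(s')\Big\}.$$

Value iteration reaches the horizon $H$ after $H$ applications of $\mathcal T$. Since $H$ takes only $\log H$ bits to specify, this is exponential in the size of the input. When $\mathcal T$ is a strong contraction, the iterates settle quickly and most of the work can be skipped [Tse90].

We study the general case. Here the process may evolve on many time scales, and the best action may keep changing with the time that remains. Papadimitriou and Tsitsiklis [PT87] left open whether this problem is solvable in polynomial time, and Balaji et al. [BKN+19] proved that its exact version is EXPTIME-complete. To our knowledge, it has remained open whether one can plan *approximately* in time polynomial in $\log H$. We resolve this question.

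### 1.1 Our contributions

Suppose that the rewards are nonnegative and $f=0$. This covers time-bounded reachability and the bounded-total-reward model of horizon-free reinforcement learning. Our main result is an algorithm that returns an estimate $\hat V$ and a policy $\pi$ with

$$|\hat V(s)-V_H(s)|\le\varepsilon V_H(s),\qquad V^\pi_H(s)\ge(1-\varepsilon)V_H(s)\qquad\text{for every state }s.$$

Its running time is polynomial in the size of the MDP, $\log H$ and $1/\varepsilon$. The analogous statement holds for minimizing nonnegative costs.

Relative to earlier work, we highlight the following points.

- **No dependence on mixing.** For rewards, the algorithm solves $O(S^2\varepsilon^{-2}\log(1/\varepsilon))$ discounted MDPs. This number depends on neither $H$ nor the transition probabilities. The earlier $\log H$ algorithms of [Tse90] require a contraction and pay for its effective horizon.

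- **General rewards.** For arbitrary $r$ and $f$, we get an additive guarantee in time polynomial in $\log H$ and two parameters that quantify periodicity. Both parameters equal 1 for lazy MDPs, such as fine time discretizations of continuous-time MDPs. For every MDP, the running time is at most $2^{O(S)}$ times a polynomial.

- **Hardness.** Unless $\mathrm P=\mathrm{NP}$, the dependence on $1/\varepsilon$ in the approximation scheme cannot be made polylogarithmic. The same holds for each periodicity parameter.

- **A faster rate for value iteration.** For average-reward MDPs with constant optimal gain, damped value iteration has Bellman residual $O(S^3/n)$ times the initial distance to a solution. The best instance-independent rate we know of for this method was $O(1/\sqrt n)$ [BB96, CSV14, LR25].

### 1.2 Techniques

A horizon that is geometrically distributed with mean $m$ can be handled by one linear program, however large $m$ is. We replace the deadline by a sum of geometric variables. This device is known as maturity randomization [Car98, BET05], and is a form of the implicit Euler method [CL71, Vig10].

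With $k$ summands, the deadline moves by about $H/\sqrt k$ steps. To keep $k$ small, we need $V_n$ to change at rate $O(1/n)$, with a constant that does not hide a mixing time. The rate $O(1/\sqrt n)$ would require $k$ of order $H$.

For nonnegative rewards, we prove the sharp statement that $V_n(s)/\binom nS$ is nonincreasing in $n\ge S$.

For general rewards, $V_n$ can oscillate forever. We remove the oscillation by passing to the differences $V_{n+\tau}-V_n$, that is, by filtering with the polynomial $z^\tau-1$. For linear systems, Hazan et al. [HLS+18] showed that a polynomial vanishing on the phases of the eigenvalues leaves a compressible remainder, with no spectral gap. The Bellman operator has no eigendecomposition, so we use a different argument. We follow one optimal trajectory and evaluate the value functions of many nearby horizons along it. Each return to a state forces these values to have an approximate period in the horizon. Combining the periods over dyadic scales shows that they are nearly affine in the horizon, and a bounded affine function has small slope.

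### 1.3 Related work

Tseng [Tse90] gave algorithms with running time proportional to $\log H$ for discounted problems, and for undiscounted problems in which every stationary policy terminates. The bounds grow with $1/(1-\alpha)$, where $\alpha$ is the contraction factor, and this can be exponential in the input size. Deterministic MDPs are tractable [PT87]. Sampling-based planners such as [SWWY18] take time polynomial in $H$.

Jiang and Agarwal [JA18] asked whether long horizons make reinforcement learning statistically harder when the total reward is bounded. Guarantees independent of $H$ are now known [LWY21, ZJD22, ZZFD26], and our result is a computational counterpart. The analyses in [LWY21, ZJD22] compare visitation probabilities across horizons, losing a factor $S^{O(S)}$ when the horizon doubles. Theorem 3 gives the sharp comparison for optimal values, with a factor that tends to $2^S$. For nonnegative rewards with bounded total, a $1/n$ bound on $\|V_{n+1}-V_n\|_\infty$ appears in [ZLCD24]. That bound does not control relative error at individual states, and does not cover signed or terminal rewards.

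Schweitzer and Federgruen [SF77, SF79] described the asymptotic periodicity of undiscounted value iteration and proved geometric convergence, with constants that depend on the instance. Lee and Ryu [LR25] obtained a dimension-free $O(1/n)$ residual for an anchored iteration. Anchoring changes the iterates, so their bound does not apply to the finite-horizon values $V_n$.

## 2 Preliminaries

### 2.1 Setting

The input consists of rational $P,r,f$ and an integer $H\ge3$ in binary. Its total bit length is $\ell$. The accuracy parameter is $\varepsilon\in(0,1/2]$. We consider two settings.

1. **One-signed rewards.** Here $f=0$ and $r\ge0$. We also allow $r$ to be a cost, in which case the maximum in $\mathcal T$ becomes a minimum. Error is measured relative to $V_H(s)$.

2. **General rewards.** Here $r$ and $f$ are arbitrary. Error is measured relative to any $B>0$ for which some $h\in\mathbb R^S$ and $\rho\in\mathbb R$ satisfy
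$$\|V_n-h-n\rho\mathbf 1\|_\infty\le B\qquad(0\le n\le H).\tag{1}$$
The algorithm does not need to know $B$, $h$ or $\rho$.

For example, $B=1$ is valid when the only reward is a terminal reward in $[0,1]$. If $\mathcal Th=h+\rho\mathbf 1$ has a solution, as it does in every weakly communicating MDP, then any $B\ge\|f-h\|_\infty$ is valid for all $H$.

### 2.2 Quantifying periodicity

The *gaps* of a path $x_0,\dots,x_R$ are the numbers $t'-t>0$ with $x_t=x_{t'}$. We call an MDP *$(\tau,R)$-periodic* if the following holds from every state and under every deterministic Markov policy. With probability at least $1/2$, the path $X_0,\dots,X_R$ has a gap, and the greatest common divisor of its gaps divides $\tau$.

This is a quantitative form of the classical assumption that the periods of all policies divide $\tau$. Two cases are immediate.

- If $P(s\mid s,a)\ge\alpha$ for all $s,a$, the MDP is $(1,\lceil1/\alpha\rceil)$-periodic. If $\alpha=1/2$, we call it *lazy*, and it is $(1,1)$-periodic.
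- By the pigeonhole principle, every MDP is $(\tau,S)$-periodic with $\tau=\operatorname{lcm}(1,\dots,S)=2^{O(S)}$.

We use this notion only for general rewards.

### 2.3 Notation

We write $\|\cdot\|$ for the maximum norm, and compare vectors coordinatewise. The operator $\mathcal T$ is monotone, commutes with adding constants, and is nonexpansive in $\|\cdot\|$. The expected $H$-step total of a policy $\pi$ is $V_H^\pi$. All constants hidden by $O(\cdot)$ are absolute.

## 3 Algorithm

We group time into *rounds* of $\tau$ steps, with $\tau=1$ for one-signed rewards. The basic operation skips many rounds at once.

**Definition 1.** For $v\in\mathbb R^S$ and $m\ge1$, the *geometric backup* $\mathcal G_m(v)$ is the solution $u$ of

$$u=\mathcal T^\tau\Big(\big(1-\tfrac1m\big)u+\tfrac1m v\Big).\tag{2}$$

Its *policy* is the $\tau$-step policy that attains the optima on the right side.

The right side of (2) is a monotone contraction in $u$. Hence the solution is unique, and it lies below every vector that satisfies (2) with "$\ge$". It is therefore the optimal $y_\tau$ in the linear program

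$$\min\ \sum_s y_\tau(s)\quad\text{subject to}\quad y_i\ge\mathcal Ty_{i-1}\ \ (1\le i\le\tau),\qquad y_0=\big(1-\tfrac1m\big)y_\tau+\tfrac1m v.\tag{3}$$

For costs, we reverse the inequalities and maximize. When $\tau=1$, this is a discounted MDP with discount factor $1-1/m$.

> **Algorithm 1.** Planning by geometric backups
>
> 1. Input: an MDP, a horizon $H$, a round length $\tau$, and a schedule $m_1,\dots,m_k$.
> 2. Compute $u_0=V_{H\bmod\tau}$ by value iteration.
> 3. For $j=1,\dots,k$, solve (3) to obtain $u_j=\mathcal G_{m_j}(u_{j-1})$ and its policy $\pi_j$.
> 4. Return $\hat V=u_k$ and $\pi_1,\dots,\pi_k$.

The output is executed with a counter. When the counter is $j\ge1$, the *clock policy* plays $\pi_j$ for one round. It then decrements the counter with probability $1/m_j$, independently of the state transitions.

Equation (2) says that, until the counter reaches zero,

$$(\text{reward so far})+u_{\text{counter}}(\text{current state})\tag{4}$$

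is a martingale across rounds under the clock policy. Under any other way of choosing actions it is a supermartingale, or a submartingale in the case of costs.

We use two schedules, which are specified in Appendix B.

- For one-signed rewards, all $m_j$ are equal and their sum is close to $H$.
- For general rewards, $m_j$ is a small fraction of $m_1+\dots+m_{j-1}$. During execution, the counter is occasionally reset to match the true remaining time.

## 4 Analysis

**Theorem 2 (Main; informal).** *With a suitable schedule, Algorithm 1 finds the optimal value and a policy*

- *to relative error $\varepsilon$ at every state, in time $\operatorname{poly}(\ell,1/\varepsilon)$, for one-signed rewards;*
- *to additive error $\varepsilon B$, in time $\operatorname{poly}(\ell,\tau,R,1/\varepsilon)$, for general rewards in a $(\tau,R)$-periodic MDP.*

We first bound how fast $V_n$ changes with $n$, then convert these bounds into error guarantees, and finally show which dependences are unavoidable. Appendices A, B and C contain the proofs. The formal version of Theorem 2 is Theorem 11.

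### 4.1 Regularity theorems for optimal values

**Theorem 3.** *For one-signed rewards, every $n\ge S$ and every state $s$,*

$$V_n(s)\le V_{n+1}(s)\le\frac{n+1}{n+1-S}\,V_n(s).$$

The factor is the best possible for all $n$ and $S$. Consider a path of $S$ states that advances with probability $p$, and pays 1 per step in its absorbing last state. From the first state, $V_n=(1+o(1))\,p^{S-1}\binom nS$ as $p\to0$.

The idea of the proof is that the benefit of one extra step is a submartingale along an optimal trajectory. Its values at the visits to a fixed state are distinct terms of a telescoping sum. The other terms are nonnegative, so they can be added in for free. With general rewards those terms may have either sign, and a new argument is needed.

**Theorem 4.** *In a $(\tau,R)$-periodic MDP satisfying (1), for all $1\le n\le H-\tau$,*

$$\|V_{n+\tau}-V_n-\tau\rho\mathbf 1\|\le\frac{\kappa B}{n},\qquad\text{where }\ \kappa=O(S^3\tau+S^2\tau^2R+R^3).$$

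Here is the outline for $\tau=1$. Along an optimal trajectory for horizon $N$, consider the profile $d\mapsto V_{N-t+d}(X_t)$. Its slopes are differences of bounded submartingales, so they change little over a typical window of time. If the trajectory revisits a state after $j$ steps, the new profile is exactly the old one shifted by $j$. The slopes therefore have approximate period $j$.

Aperiodicity makes the slope nearly constant over $S$ consecutive positions. Now suppose that it is nearly constant over $S$ blocks of length $g$. Among $S+1$ times spaced $g$ apart, some state repeats. This gives a period of at most $S$ blocks, which extends the constant slope to $2S$ blocks. The errors from successive doublings form a geometric series.

A polynomial factor in $S$ is necessary. For the lazy walk on a directed $S$-cycle with $r=0$ and $f(s)=\cos(2\pi s/S)$, the vector $V_{n+1}-V_n$ is a sinusoid of amplitude $\cos^n(\pi/S)\sin(\pi/S)$. At $n=S^2$, this is $\Omega(S/n)$.

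**Corollary 5.** *Suppose that $\mathcal Th=h+\rho\mathbf 1$, and let $x_{n+1}=\frac12(x_n+\mathcal Tx_n)$. Then for all $n\ge1$,*

$$\|\mathcal Tx_n-x_n-\rho\mathbf 1\|\le O(S^3)\,\frac{\|x_0-h\|}{n}.$$

*Proof.* The $x_n$ are the optimal values of a lazy MDP, and nonexpansiveness gives $\|x_n-h-\frac{n\rho}{2}\mathbf 1\|\le\|x_0-h\|$. Apply Theorem 4 with $\tau=R=1$. ∎

### 4.2 Error bounds for geometric backups

For one-signed rewards, Theorem 3 shows that changing the horizon by a fraction $\varepsilon/S$ changes every value by a fraction $O(\varepsilon)$. A sum of about $S^2/\varepsilon^2$ geometric variables is concentrated to this accuracy. The same theorem bounds the contribution of the rare event that the clock runs long.

For general rewards, the last few steps can determine the whole payoff, so the clock must become exact near the deadline. We take each $m_j$ to be an $\eta$ fraction of the remaining time. While that time halves, the clock drifts by a fraction $O(\sqrt\eta)$. By Theorem 4, correcting the drift costs $O(\kappa B\sqrt\eta/\tau)$, and only $O(\log H)$ corrections are needed in expectation.

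### 4.3 Hardness of stronger guarantees

**Theorem 6.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm estimates $V_H(s)$ with any of the following guarantees:*

1. *additive error $1/20$ in time $\operatorname{poly}(\ell,\log\tau,R)$, when $r=0$ and $f\in\{0,1\}^S$;*
2. *additive error $1/20$ in time $\operatorname{poly}(\ell,\log R)$, when in addition $\tau=1$;*
3. *relative error $\varepsilon$ in time $\operatorname{poly}(\ell,\log(1/\varepsilon))$, for nonnegative rewards.*

The reduction encodes a truth assignment in the residues of the remaining time, as in [SM73].

## 5 Conclusion

Approximate finite-horizon planning takes time polynomial in $\log H$ for all MDPs with one-signed rewards, and for general rewards when periodicity is controlled. In both cases, the optimal value varies slowly enough with the horizon that a short sequence of discounted problems can follow it.

Several questions remain. For lazy MDPs, the best exponent of $S$ in Theorem 4 lies between 1 and 3. We do not know whether lazy MDPs admit a running time polynomial in $\log(1/\varepsilon)$. The proof of Theorem 4 also relies on having a single optimizing player, and an extension to zero-sum games would need another idea.

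## A Proofs of the regularity theorems

### A.1 Warm-up: one-signed rewards

*Proof of Theorem 3.* Since $V_1\ge0=V_0$ and $\mathcal T$ is monotone, the values are nondecreasing in $n$.

Start at $X_0=s$. For rewards, follow an optimal policy for horizon $n+1$. For costs, follow an optimal policy for horizon $n$. Let $r_t$ be the reward or cost at time $t$, and let $\mathbb E_t$ denote expectation given the history up to time $t$. In both cases, for $t<n$,

$$V_{n+1-t}(X_t)\le r_t+\mathbb E_tV_{n-t}(X_{t+1}),\qquad V_{n-t}(X_t)\ge r_t+\mathbb E_tV_{n-t-1}(X_{t+1}).$$

Hence, on $0\le t\le n$, the process $\Delta_t=(V_{n+1-t}-V_{n-t})(X_t)$ is a nonnegative submartingale. Since $r_t\ge0$, the process $U_t=V_{n-t}(X_t)$ is a supermartingale.

Call $t$ a *revisit* if $X_t$ has occurred earlier. At least $n+1-S$ of the times $0,\dots,n$ are revisits. For $i\le n+1-S$, the $i$-th revisit is a bounded stopping time. Optional stopping gives

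$$(n+1-S)\,\Delta_0\le\mathbb E\sum_{t\text{ a revisit}}\Delta_t.$$

Let $\sigma_x$ be the time of the first visit to $x$, or $n$ if there is none. All increments of $V$ are nonnegative, so the revisits to a visited state $x$ contribute at most

$$\sum_{t=\sigma_x+1}^{n}(V_{n+1-t}-V_{n-t})(x)=V_{n-\sigma_x}(x)=U_{\sigma_x}.$$

An unvisited state contributes $0=U_n$. Since $\mathbb EU_{\sigma_x}\le U_0=V_n(s)$, summing over $x$ yields

$$(n+1-S)\big(V_{n+1}(s)-V_n(s)\big)\le S\,V_n(s).\qquad∎$$

For $n\ge2S$ we have $S/(n+1-S)\le2S/n$. Iterating the theorem gives

$$V_{n+d}\le e^{2Sd/n}\,V_n\qquad(n\ge2S,\ d\ge0).\tag{5}$$

### A.2 General rewards

We first normalize. Replace $f$ by $f-h$, and replace $r(s,a)$ by

$$r(s,a)+\sum_{s'}P(s'\mid s,a)h(s')-h(s)-\rho.$$

The transitions are unchanged, and the $n$-step value of every policy decreases by $h+n\rho\mathbf 1$. We may therefore assume that $\|V_n\|\le B$ for $n\le H$.

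Put $\delta_n=\|V_{n+\tau}-V_n\|$. This sequence is nonincreasing because $\mathcal T$ is nonexpansive.

The first lemma says that a bounded process with little total drift is nearly constant on a typical window.

**Lemma 7.** *Let $Z_0,\dots,Z_{2L}$ be an adapted process with $|Z_i|\le\delta$ and drifts $a_i=\mathbb E_iZ_{i+1}-Z_i$. Suppose that $\mathbb E\sum_i|a_i|\le\Gamma$, where $\Gamma\ge\delta$. Let $w\le L$, and let $t$ be uniform on $\{0,\dots,L-1\}$ and independent of the process. Then*

$$\mathbb E\max_{0\le i\le w}|Z_{t+i}-Z_t|\le4\sqrt{\frac{\delta\Gamma w}{L}}+\frac{\Gamma w}{L}.$$

*Proof.* Let $\xi_i=Z_{i+1}-Z_i-a_i$ be the martingale increments. Then

$$\mathbb EZ_{i+1}^2=\mathbb E(Z_i+a_i)^2+\mathbb E\xi_i^2\ge\mathbb EZ_i^2-2\delta\,\mathbb E|a_i|+\mathbb E\xi_i^2.$$

Summing gives $\sum_i\mathbb E\xi_i^2\le\delta^2+2\delta\Gamma\le3\delta\Gamma$. For fixed $t$, Doob's $L^2$ inequality bounds the expected maximum by

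$$2\Big(\sum_{i=t}^{t+w-1}\mathbb E\xi_i^2\Big)^{1/2}+\sum_{i=t}^{t+w-1}\mathbb E|a_i|.$$

Each index lies in at most $w$ windows. Average over $t$ and apply Jensen's inequality. ∎

The main step shows that doubling the horizon contracts $\delta_n$, up to an additive term of order $1/n$.

**Lemma 8.** *Let $w=5R$ and $K=S\tau+2w$. For every integer $L$ with $K\le L\le H/6$,*

$$\delta_{4L}\le\frac{\delta_{2L}}{4}+\frac{\kappa'B}{L},\qquad\text{where }\ \kappa'=O(S^3\tau+K^2w).$$

*Proof.* Write $\delta=\delta_{2L}$, so that $\delta\le2B$. Fix a state $s$. Let $N=4L+\tau$ if $V_{4L+\tau}(s)\ge V_{4L}(s)$, and let $N=4L$ otherwise. Let $X_0=s,X_1,\dots,X_{2L}$ follow an optimal deterministic Markov policy for horizon $N$. Every value function used below has index in $[2L,6L]$.

**Step 1: slopes and their drifts.** For $4L\le n\le6L$, define

$$Y^n_t=V_{N-t}(X_t)-V_{n-t}(X_t).$$

The action taken attains the maximum in the Bellman equation of the first term, and is a candidate in that of the second. The rewards cancel, so $Y^n$ is a submartingale. Its total expected drift is therefore at most $2\sup|Y^n|$. We always have $|Y^n_t|\le2B$. If $n-N=i\tau$ for an integer $i$, we also have $|Y^n_t|\le|i|\delta$.

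For a scale $g\in\{1,2,4,\dots\}$ and an offset $d\ge0$, define the slope

$$Z^g_t(d)=\frac{V_{4L-t+d+g\tau}(X_t)-V_{4L-t+d}(X_t)}{g}=\frac{Y_t^{4L+d}-Y_t^{4L+d+g\tau}}{g}.$$

Then $|Z_t^g(d)|\le\delta$. By the second expression, Lemma 7 applies

- to $Z^1(d)$ for $0\le d<K$, with $\Gamma=8B$;
- to $Z^g(ig\tau)$ for $0\le i<2S$, with $\Gamma=8S\delta$, provided that $2Sg\tau\le L$.

In the second case, each of the two submartingales is bounded by $2Sg\delta$.

The definition of the slopes gives the shift identity

$$X_t=X_{t+j}\quad\Longrightarrow\quad Z^g_{t+j}(d+j)=Z^g_t(d).\tag{6}$$

From now on, $t$ is uniform on $\{0,\dots,L-1\}$ and independent of the trajectory. If $N=4L+\tau$, then $Z^1(0)=Y^{4L}$. Otherwise $-Z^1(0)=Y^{4L+\tau}$. In either case, the submartingale property gives

$$|V_{4L+\tau}(s)-V_{4L}(s)|\le\mathbb E|Z^1_t(0)|.\tag{7}$$

We measure the deviation from a constant slope at scale $g$ by

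$$F_g=\max_{0\le i<S}\big|Z^g_t(ig\tau)-Z^1_t(0)\big|.$$

**Step 2: the finest scale.** Split the window $[t,t+w]$ into five blocks of $R$ steps. Conditionally on the past, each block has probability at least $1/2$ of containing gaps whose greatest common divisor divides $\tau$. So, with probability at least $31/32$, the number $\tau$ is an integer combination of gaps of the window. Suppose that this happens.

For $0\le d<K$, let

$$o(d)=\max_{0\le t'\le w}|Z^1_{t+t'}(d)-Z^1_t(d)|.$$

If $j$ is a gap of the window, then applying (6) at the two visits gives

$$|Z^1_t(d+j)-Z^1_t(d)|\le o(d)+o(d+j)\qquad(0\le d<d+j<K).\tag{8}$$

We combine these approximate periods by a connectivity argument of Fine–Wilf type [FW65]. Fix $i<S$, and write $i\tau$ as a sum of steps $\pm j$, where each $j\le w$ is a gap. Start at position 0 and order the steps as follows. While both signs remain, take a positive step if the position is below $w$, and a negative step otherwise. Once only one sign remains, the walk moves monotonically to $i\tau$.

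This walk stays in $[0,K)$. Erase its loops and sum (8) along the resulting simple path. Each vertex lies on at most two edges, so $F_1\le2\sum_{d<K}o(d)$.

On the complementary event, $F_1\le2\delta$. Lemma 7 now gives

$$\mathbb EF_1\le\frac{\delta}{16}+2K\Big(4\sqrt{\frac{8\delta Bw}{L}}+\frac{8Bw}{L}\Big)\le\frac\delta8+O\Big(\frac{K^2wB}{L}\Big).\tag{9}$$

The last step uses $\sqrt{xy}\le x/16+4y$ with $x=\delta$.

**Step 3: doubling the scale.** Suppose that $2S^2g\tau\le L$. For $0\le i<2S$, let

$$o_g(i)=\max_{0\le t'\le Sg\tau}|Z^g_{t+t'}(ig\tau)-Z^g_t(ig\tau)|.$$

Two of the $S+1$ states $X_t,X_{t+g\tau},\dots,X_{t+Sg\tau}$ coincide. Their times differ by $jg\tau$ for some $1\le j\le S$. By (6),

$$|Z^g_t(ig\tau)-Z^g_t((i-j)g\tau)|\le o_g(i)+o_g(i-j)\qquad(j\le i<2S).$$

Repeatedly subtracting $j$ takes any index $i<2S$ into $[0,S)$. Hence every $Z_t^g(ig\tau)$ with $i<2S$ lies within $F_g+2\sum_{i'}o_g(i')$ of $Z^1_t(0)$. Moreover,

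$$Z_t^{2g}(2ig\tau)=\tfrac12\big(Z_t^g(2ig\tau)+Z_t^g((2i+1)g\tau)\big).$$

It follows that $F_{2g}\le F_g+2\sum_{i<2S}o_g(i)$.

Put $x=S^2g\tau/L\le1$. Lemma 7 gives $\mathbb Eo_g(i)\le4\delta\sqrt{8x}+8\delta x\le20\delta\sqrt x$. Therefore

$$\mathbb EF_{2g}\le\mathbb EF_g+80S^2\delta\sqrt{g\tau/L}.\tag{10}$$

**Step 4: the coarsest scale.** Let $G_0=L/(1600^2S^4\tau)$, and let $G$ be the largest power of two that is at most $\max\{1,G_0\}$. Then $G\ge G_0/2$ and $SG\tau\le L$.

If $G>1$, summing (10) over $g=1,2,4,\dots,G/2$ gives

$$\mathbb EF_G-\mathbb EF_1\le200S^2\delta\sqrt{G\tau/L}\le\delta/8.$$

If $G=1$, the left side is zero, so the bound $\delta/8$ holds as well.

The average of $Z^G_t(iG\tau)$ over $0\le i<S$ telescopes to

$$\frac{V_{4L-t+SG\tau}(X_t)-V_{4L-t}(X_t)}{SG}.$$

Its absolute value is at most $2B/(SG)=O(S^3\tau B/L)$. Thus $|Z_t^1(0)|\le F_G+O(S^3\tau B/L)$. Combining this with (7) and (9), and maximizing over $s$, proves the lemma. ∎

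*Proof of Theorem 4.* Let $C=8\max\{K,\kappa'\}$. We show by induction that $n\delta_n\le CB$ for every power of two $n\le\min\{H/2,H-\tau\}$.

If $n<4K$, this follows from $\delta_n\le2B$. Otherwise, Lemma 8 with $L=n/4$ gives

$$n\delta_n\le\tfrac12\cdot\tfrac n2\,\delta_{n/2}+4\kappa'B\le CB.$$

For a general $n$ with $2\le n\le H-\tau$, choose a power of two $n'\in(n/4,n/2]$. Then $\delta_n\le\delta_{n'}\le4CB/n$. The case $n=1$ follows from $\delta_1\le2B$. Finally, $4C=O(S^3\tau+S^2\tau^2R+R^3)$. ∎

## B Proofs of the error bounds

### B.1 The uniform schedule

Consider one-signed rewards, so that $\tau=1$ and $u_0=0$. Let $\Lambda=2$ for rewards and $\Lambda=e^{2S}$ for costs. Set

$$k=\Big\lceil\frac{19200\,S^2}{\varepsilon^2}\ln\frac{16\Lambda}{\varepsilon}\Big\rceil,\qquad b=\Big\lfloor\frac{\varepsilon H}{40S}\Big\rfloor.$$

If $H<2k$, we use $H$ backups with $m_j=1$, which is exact value iteration. Assume from now on that $H\ge2k$. Then $b\ge\varepsilon H/(80S)\ge2S$ and $b\le H/80$.

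Let $\mu=H-b$ for rewards and $\mu=H+b$ for costs. The schedule is $m_1=\dots=m_k=\mu/k$. Let $D$ be the time at which a counter started at $k$ reaches zero, so that $\mathbb ED=\mu$.

The policy $\pi$ is defined as follows.

- For rewards, run the clock policy for $H$ steps, continuing with $\pi_1$ if the counter reaches zero.
- For costs, draw the $k$ holding times of the counter in advance, conditioned on $D\ge H$. Then run the clock policy for $H$ steps.

**Lemma 9.** *For every state $s$, both $u_k(s)$ and $V_H^\pi(s)$ are within $\varepsilon V_H(s)$ of $V_H(s)$.*

*Proof.* The process (4) has bounded increments and $\mathbb ED<\infty$. By optional stopping, $u_k$ is the optimal expected total over the first $D$ steps, and the clock policy attains it.

Put $p=k/\mu$ and $q=\exp(-kb^2/(3H^2))$, so that $q\le\varepsilon/(16\Lambda)$. For integers $i\ge1$, Chernoff's bounds give

$$\Pr[D>\mu+ib]=\Pr[\operatorname{Bin}(\mu+ib,p)<k]\le\exp\Big(-\frac{k\,i^2b^2}{2\mu(\mu+ib)}\Big)\le q^i,$$

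$$\Pr[D<\mu-b]\le\Pr[\operatorname{Bin}(\mu-b,p)\ge k]\le\exp\Big(-\frac{kb^2}{2\mu^2}\Big)\le q.$$

We also have $\sum_{i\ge1}(\Lambda q)^i\le\varepsilon/8$. Below, values written without an argument are evaluated at $s$.

*Rewards.* One candidate policy ignores the counter and acts optimally for horizon $\mu-b=H-2b$. Together with (5), this gives

$$u_k\ge(1-q)V_{H-2b}\ge(1-q)e^{-\varepsilon/8}V_H\ge(1-\varepsilon/4)V_H.$$

Conditionally on all holding times, the clock policy is a fixed Markov policy, so it earns at most $V_D$. By (5), $V_{H+ib}\le2^iV_H$. Hence the event $D>H$ contributes to $u_k$ at most

$$\mathbb E\big[V_D\mathbf 1\{D>H\}\big]\le\sum_{i\ge1}V_{H+ib}\Pr[D>\mu+ib]\le\frac\varepsilon8V_H.$$

On the event $D\le H$, the policy $\pi$ collects everything that the clock policy collects. Therefore

$$V_H\ge V^\pi_H\ge u_k-\frac\varepsilon8V_H\ge\Big(1-\frac{3\varepsilon}8\Big)V_H.$$

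This proves both claims.

*Costs.* Let $t_i=\mu+ib$ for $i\ge1$, and consider the following candidate policy, which ignores the counter. Until time $t_1$, it follows an optimal policy for horizon $t_1+b=H+3b$. On each block $[t_i,t_{i+1})$, it executes the first $b$ steps of an optimal policy for horizon $2b$.

Both its expected cost before $t_1$ and $\mathbb EV_b(X_{t_1})$ are at most $V_{H+3b}$. By (5), $V_{2b}\le\Lambda V_b$ at every state, so

$$\mathbb E[\text{cost of block }i]+\mathbb EV_b(X_{t_{i+1}})=\mathbb EV_{2b}(X_{t_i})\le\Lambda\,\mathbb EV_b(X_{t_i}).$$

By induction, block $i$ has expected cost at most $\Lambda^iV_{H+3b}$. It is charged only if $D>t_i$, and this event is independent of the candidate's trajectory. Using (5) once more,

$$u_k\le V_{H+3b}\Big(1+\sum_{i\ge1}(\Lambda q)^i\Big)\le e^{0.15\varepsilon}(1+\varepsilon/8)V_H\le(1+\varepsilon/2)V_H.$$

Costs are nonnegative, and $\Pr[D\ge H]\ge1-q$. Hence

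$$V_H\le V_H^\pi\le\frac{u_k}{1-q}\le(1+\varepsilon)V_H,$$

which proves both claims. ∎

### B.2 The geometric schedule

Consider general rewards. Write $H=H_0+M\tau$ with $0\le H_0<\tau$, and let $v_n=V_{H_0+n\tau}$ be the optimal value when $n$ full rounds remain.

Let $1/\eta\ge400$ be an integer. Starting from $n_0=0$, define

$$m_j=\min\big\{\max\{1,\lfloor\eta n_{j-1}\rfloor\},\ M-n_{j-1}\big\},\qquad n_j=n_{j-1}+m_j,$$

until $n_k=M$. Then $k=O(\eta^{-1}\log H)$. Whenever $n_j\le1/\eta$, all backups so far are exact, so $n_j=j$ and $u_j=v_j$.

The policy $\pi$ acts as follows when $n$ rounds remain.

- If $n\le1/\eta$, it finishes optimally, using the exact backups.
- Otherwise, it starts an *epoch*. It sets the counter to the largest $j$ with $n_j\le n$ and runs the clock policy. Let $J_t$ be the counter after $t$ rounds. The epoch ends at the first time $\sigma$ with $\min\{n-\sigma,\ n_{J_\sigma}\}\le n/2$. The rule is then applied again, with $n-\sigma$ rounds remaining.

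**Lemma 10.** *Let $\beta=\kappa B/\tau$, with $\kappa$ as in Theorem 4. Then*

$$\|u_k-V_H\|\le13\beta\sqrt\eta\,\ln H,\qquad\|V_H^\pi-V_H\|\le66\beta\sqrt\eta\,\ln^2H.$$

*Proof.* By (2), the normalization of Appendix A.2 subtracts $h+(H_0+n_j\tau)\rho\mathbf 1$ from $u_j$ and leaves the maximizing actions unchanged. It does not affect either error, so we adopt it. Theorem 4 then gives

$$\|v_{i+1}-v_i\|\le\beta/i\qquad(1\le i<M).\tag{11}$$

We may assume that $M>1/\eta$, since otherwise both errors are zero.

*One epoch.* Consider an epoch that starts with $n>1/\eta$ rounds and counter $j$. Put $n'=n-\sigma$ and $n''=n_{J_\sigma}$. We have $0\le n-n_j\le\eta n$, and every $m_i$ used in the epoch is at most $\eta n$. It follows that $1\le\sigma\le n$ and $n',n''\in[n/3,n]$. In particular, the counter stays positive.

The process $n_{J_t}+t$ is a martingale. Its increments have conditional variance $m_{J_t}-1\le\eta n$. Therefore

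$$\mathbb E|n'-n''|\le\eta n+\sqrt{\eta n\cdot n}\le2\sqrt\eta\,n.$$

By (11), this implies

$$\mathbb E\|v_{n'}-v_{n''}\|\le6\beta\sqrt\eta.\tag{12}$$

Also, $\mathbb E\max\{n',n''\}\le n/2+2\sqrt\eta\,n\le0.6n$. Jensen's inequality gives

$$\mathbb E\ln\max\{n',n''\}\le\ln n-\tfrac12.\tag{13}$$

*The value.* Let $e_j=\|u_j-v_{n_j}\|$. By (2) and nonexpansiveness, for all $j,i\ge1$,

$$\|u_j-v_i\|\le\big(1-\tfrac1{m_j}\big)\|u_j-v_{i-1}\|+\tfrac1{m_j}\|u_{j-1}-v_{i-1}\|.$$

Thus $\|u_{J_t}-v_{n-t}\|$ is a submartingale during an epoch. If $n_j>1/\eta$, consider an epoch started at $n=n_j$. Optional stopping and (12) give $e_j\le\mathbb Ee_{J_\sigma}+6\beta\sqrt\eta$. With $c=13\beta\sqrt\eta$, inequality (13) then yields

$$e_j-c\ln n_j<\mathbb E\big[e_{J_\sigma}-c\ln n_{J_\sigma}\big].$$

So the maximum of $e_j-c\ln n_j$ over $1\le j\le k$ is attained at an index with $n_j\le1/\eta$. At such an index $e_j=0$, and the maximum is at most zero. We conclude that every $e_j$ is at most $\bar e:=13\beta\sqrt\eta\ln H$.

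*The policy.* Consider an epoch that starts in state $s$ and ends in state $X'$. By (4),

$$\mathbb E\big[\text{reward in the epoch}+u_{J_\sigma}(X')\big]=u_j(s).$$

By (11), $\|v_n-v_{n_j}\|\le3\beta\eta\le\beta\sqrt\eta$. Combining these facts with (12) and the bound $\bar e$ gives

$$\mathbb E\big[\text{reward in the epoch}+v_{n'}(X')\big]\ge v_n(s)-\lambda,\qquad\lambda:=2\bar e+7\beta\sqrt\eta.$$

We claim that when $\pi$ starts with $n\ge1$ rounds remaining, it loses at most $2\lambda\ln n$ from every state. The loss is zero for $n\le1/\eta$. For larger $n$, induction and (13) bound it by

$$\lambda+2\lambda\,\mathbb E\ln n'\le2\lambda\ln n.$$

Taking $n=M$ and using $\ln H\ge1$ completes the proof. ∎

## C Proofs of the main theorem and the hardness results

### C.1 Proof of the main theorem

**Theorem 11.** *There is a deterministic algorithm that outputs a vector $\hat V$ and a description of a randomized policy $\pi$, with the following guarantees.*

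*(a) For one-signed rewards, $\hat V(s)$ and $V_H^\pi(s)$ are within $\varepsilon V_H(s)$ of $V_H(s)$ for every $s$. The running time is $\operatorname{poly}(\ell,1/\varepsilon)$. The number of backups is $O(S^2\varepsilon^{-2}\log(1/\varepsilon))$ for rewards, and $O(S^2\varepsilon^{-2}(S+\log(1/\varepsilon)))$ for costs.*

*(b) For general rewards, given $\tau$ and $R$ such that the MDP is $(\tau,R)$-periodic, $\hat V$ and $V_H^\pi$ are within $\varepsilon B$ of $V_H$ in the maximum norm. The running time is $\operatorname{poly}(\ell,\tau,R,1/\varepsilon)$. The number of backups is $O((\kappa/\tau)^2\varepsilon^{-2}\log^5H)$.*

*In both cases, each action of $\pi$ can be generated in expected time bounded by a polynomial in the same parameters.*

*Proof.* The accuracy in (a) is Lemma 9. For (b), apply Lemma 10 with

$$\frac1\eta=\max\Big\{400,\ \Big\lceil\Big(\frac{66\,\kappa\,\lceil\log_2H\rceil^2}{\tau\varepsilon}\Big)^2\Big\rceil\Big\}.$$

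The numbers of backups follow from the two schedules.

Each backup is a linear program with $S(\tau+1)$ variables, so it remains to bound the bit lengths. Let $r_j$ and $P_j$ be the expected reward vector and the transition matrix of one round of $\pi_j$. Then

$$u_j=\Big(I-\big(1-\tfrac1{m_j}\big)P_j\Big)^{-1}\Big(r_j+\tfrac1{m_j}P_ju_{j-1}\Big).$$

This is an affine map of $u_{j-1}$. Its coefficients have polynomial bit length, with a bound that is uniform over all choices of $\pi_j$. When each $u_j$ is written over a common denominator, its bit length therefore grows by at most a fixed polynomial per backup. Hence all the programs can be solved exactly in polynomial time.

Executing $\pi$ requires counters, table lookups and coins with rational biases. For costs, we also draw the holding times in advance by rejection sampling, which succeeds with probability at least $1/2$ per attempt. A geometric variable with rational success probability can be sampled exactly in expected time polynomial in the bit length of that probability [BF13]. ∎

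In case (a), fixing the holding times turns $\pi$ into a deterministic, piecewise stationary policy. By averaging, for nonnegative rewards and any initial distribution, some $(1-\varepsilon)$-optimal deterministic policy changes its decision rule only $O(S^2\varepsilon^{-2}\log(1/\varepsilon))$ times, whatever the horizon.

### C.2 Proof of Theorem 6

We use Håstad's theorem [Hås01]. For every constant $\gamma>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $7/8+\gamma$ of the clauses can be satisfied. Take $\gamma=0.005$, and let $\mathrm{OPT}$ be the largest satisfiable fraction. The two cases are then $\mathrm{OPT}=1$ and $\mathrm{OPT}\le0.88$.

Associate the $i$-th prime $p_i$ with the $i$-th variable, and let $H=\prod_ip_i$. An integer $n$ encodes the assignment in which variable $i$ is true exactly when $p_i$ divides $n$. By the Chinese remainder theorem, the integers $0,\dots,H-1$ encode all assignments.

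For each clause, create a deterministic cycle whose length is the product of the primes of its variables. Position $x$ on this cycle has terminal reward 1 if the assignment encoded by $x$ satisfies the clause, and 0 otherwise. Add a start state $s_0$ with $f(s_0)=0$ and two actions. One action stays at $s_0$. The other moves to position 0 on the cycle of a uniformly random clause. Set $r=0$. The MDP and the binary encoding of $H$ have polynomial size.

Leaving $s_0$ with $n+1$ steps remaining earns, in expectation, the fraction of clauses satisfied by the assignment that $n$ encodes. Hence $V_H(s_0)=\mathrm{OPT}$.

1. This MDP is $(H,S)$-periodic, because every cycle length divides $H$. An estimate with error $1/20$ distinguishes the two cases, which proves the first claim.

2. Modify each transition so that it stays in place with probability $1/(1000H)$ and otherwise proceeds as before. The new MDP is $(1,1000H)$-periodic. By coupling, the value of every policy changes by at most $1/1000$. An estimate with error $1/20$ still distinguishes the two cases.

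3. In the original MDP, remove the terminal reward and use the rewards
$$r(s,a)=1+\sum_{s'}P(s'\mid s,a)f(s')-f(s)\in[0,2].$$
Their expected sum telescopes, so the optimal value at $s_0$ becomes $H+\mathrm{OPT}$. Relative error $\varepsilon=1/(40H)$ determines $\mathrm{OPT}$ to within $1/20$, and $\log(1/\varepsilon)$ is polynomial in the size of the formula. ∎
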